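\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{L_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Yb}{\bar{Y}}
\allowdisplaybreaks

\begin{document}

\title{Timely Models from Stale Clients: Age and Minimax Tracking Error in Strongly Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely a parameter server can follow the minimizer of drifting client losses when each iteration waits for $m$ of $n$ statistically identical clients and keeps the earliest $k$ responses. The losses are smooth and strongly convex with condition number $\kappa$, their gradients change at a bounded rate, and stateless clients return $O(\log n)$ exact gradients per iteration. We determine the dimension-free minimax tracking error up to absolute constants, for all $n\ge2$, $m$, $k$ and $\kappa$. Expressed as a time lag, it is $\sqrt{\kappa}\,\Yb+\Delta\sqrt{(\kappa+\log n)/n}$, where $\Yb$ is the mean iteration time and $\Delta$ is the average age of information of a client. Hence the model can be far fresher than the clients. For fixed $\kappa$, fixed link and availability rates, and zero computation time, the best $(m,k)$ has error of order $(\log n/n)^{1/4}$, whereas the error of the age-optimal $(m,k)$ does not vanish. For equal iteration times, fixed $\kappa$, and $k\le\sqrt n$ dividing $n$, round robin selection minimizes the age but tracks polynomially worse than random selection.
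\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{McMahan}, a parameter server (PS) fits one model to data that stay on $n$ client devices, and it hears from only some of them in each iteration. When the data change quickly, as in mobility prediction or news recommendation, the best model is a moving target. What matters then is how far the model at the PS trails this target.

Buyukates and Ulukus \cite{BU} approached this question through the age of information \cite{Kaul}. Their scheme starts an iteration once $m$ clients are available and closes it after $k$ of them respond. They computed the average age $\Delta$ of a client and tuned $(m,k)$ to minimize it. Age also drives client selection in \cite{Yang,Javani}, and \cite{CAFe} relates it to the convergence rate. It is natural to expect a model to be as stale as the updates behind it. However, suppose that the traffic in a city is changing and that only a few phones report each minute. Most reports held by the PS are old. Yet the phones that happen to report twice in quick succession show how conditions are changing, and the PS can use them to correct the average of all the old reports.

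Tracking has been studied directly in other settings. For a single function with condition number $\kappa$, the optimal lag is of order $\sqrt\kappa$ gradient steps \cite{Madden}, and \cite{Cutler} treats noisy gradients. Reference \cite{Rizk} bounds the error of federated averaging with random participation, a random walk minimizer and bounded heterogeneity. Reference \cite{Dorn} uses the same drift condition as we do and gives nearly matching bounds on the effect of sampling noise when every client is contacted in every round. For fixed data, optimal finite-sum methods use order $n+\sqrt{n\kappa}$ client gradients to reduce the error by a constant factor \cite{Katyusha,WS}. The term $n$ alone takes time of order $\Delta$, so restarting such a method lags by the age. To our knowledge, the best possible lag under the scheme of \cite{BU} was not known.

In this work, we find this lag for smooth, strongly convex losses whose gradients drift at a bounded rate. Clients are stateless and return $O(\log n)$ exact gradients per iteration. Neither the dimension nor the difference between client losses is bounded. Up to absolute constants, the minimax lag is
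\begin{align}
\sqrt{\kappa}\,\Yb+\Delta\sqrt{\frac{\kappa+\log n}{n}}, \label{headline}
\end{align}
where $\Yb$ is the mean iteration time (Theorem~\ref{thm1}). Thus the age matters, but it is discounted by about $\sqrt{\kappa/n}$. Up to logarithms, $k=\sqrt n$ and $m=n^{3/4}$ are order-optimal (Corollary~\ref{cor1}), while minimum age requires both to be linear in $n$. For equal iteration times, we also give a lower bound on the error of every data-independent selection rule, which grows as its age approaches the minimum (Theorem~\ref{thm2}).

Our accelerated step follows \cite{Katyusha,Loopless}, and we combine it with a gradient table \cite{SAGA} in the manner of \cite{ADIANA}. The main new component is a gradient estimator built from chance repetitions of clients on all time scales. It draws on matched units in repeated surveys \cite{Patterson} and on multilevel Monte Carlo \cite{Heinrich}. Our converses adapt the chain functions of \cite{AS,WS} to slow drift and use the argument behind the van Trees inequality \cite{GL}.

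\section{System Model}
We use the timing model analyzed in \cite{BU}, with $n\geq 2$ and $1\le k\le m\le n$. In each iteration, clients become available after i.i.d.~exponential times of rate $\lambda$. The first $m$ receive the broadcast instantly, compute for a time $c\ge0$, and upload with i.i.d.~exponential delays of rate $\mu$. The earliest $k$ of them form the set $A_r$ of participants of iteration $r$, and the other results are lost. The sets $A_r$ are i.i.d.~uniform and independent of the iteration times.

Let $T_r$ be the time at which the updates of iteration $r$ are generated, with $T_0=0$. The increments $Y_r=T_r-T_{r-1}$ are i.i.d.~with mean
\begin{align}
\Yb=c+\frac{H_n-H_{n-m}}{\lambda}+\frac{H_m-H_{m-k}}{\mu}, \label{Ybar}
\end{align}
where $H_n=\sum_{i=1}^n 1/i$. We allow $\lambda=\mu=\infty$ with $c>0$, which gives equal iteration times. Each $Y_r$ is a constant plus a sum of exponentials, so $\E[Y_r^p]\le p!\,\Yb^p$ by Minkowski's inequality. By \cite[Thm.~1]{BU}, the average age is
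\begin{align}
\Delta=\bar X+\frac{2n-k}{2k}\Yb+\frac{Var[Y_1]}{2\Yb}
\in\Big[\frac{n\Yb}{2k},\frac{2n\Yb}{k}\Big], \label{age}
\end{align}
where $\bar X\le\Yb$ is the mean uplink delay of a participant.

At time $t$, client $j$ has a loss $f_j(\cdot,t)$ on the sequence space $\ell^2$. It is $\gamma$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\gamma$. The losses are fixed in advance, unknown to the PS, and satisfy
\begin{align}
\|\nabla f_j(x,t)-\nabla f_j(x,t')\|\le\sigma|t-t'| \label{drift}
\end{align}
for all $j,x,t,t'$. Let $F=\frac1n\sum_j f_j$, let $\theta^*(t)$ minimize $F(\cdot,t)$, and let $G(x,t)=F(x,t)-F(\theta^*(t),t)$. Working in $\ell^2$ means that guarantees are dimension-free. Our upper bound holds unchanged in any finite dimension.

In iteration $r$, each client $j\in A_r$ evaluates $f_j(\cdot,T_r)$ and its gradient at no more than $\tau<\infty$ points and returns the answers with its identity. Each point may depend on all earlier iterations, on that client's previous answers in this iteration, and on a random seed. Clients keep no other record of their data. The PS maintains a model $\theta(t)$ computed from the answers received by time $t$. The minimax tracking error is
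\begin{align}
\mathcal{E}=\inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \limsup_{t\to\infty}\ \rms{\theta(t)-\theta^*(t)},
\end{align}
where $\rms{\xi}=(\E\|\xi\|^2)^{1/2}$. The minimizer moves at speed at most $\sigma/\gamma$, so we call $\gamma\mathcal{E}/\sigma$ the \emph{lag}.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ refer to absolute constants unless stated otherwise. For $h=(h_1,\ldots,h_n)$, we write $\bar h=\frac1n\sum_jh_j$ and $\|h\|_n^2=\frac1n\sum_j\|h_j\|^2$, and we put $\nabla f=(\nabla f_1,\ldots,\nabla f_n)$.

\section{Tracking Error Analysis}
We will show that the lag is of order $\Yb W$, where
\begin{align}
W=\sqrt\kappa+\frac{\sqrt{n(\kappa+\log n)}}{k}.
\end{align}
By (\ref{age}), this is equivalent to (\ref{headline}).

We begin with three facts. First, at a fixed time, let $D(w,x)=F(w)-F(x)-\ip{\nabla F(x)}{w-x}$. Convexity and smoothness of each $f_j$ give \cite[Thm.~2.1.5]{Nesterov}
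\begin{align}
\|\nabla f(w)-\nabla f(x)\|_n^2\le 2LD(w,x). \label{coco}
\end{align}
Second, with $\delta=\sigma|t-t'|$, we have
\begin{align}
\begin{split}
\|\theta^*(t)-\theta^*(t')\|&\le\delta/\gamma,\\
\sqrt{G(x,t)}&\le\sqrt{G(x,t')}+\delta\sqrt{2/\gamma}.
\end{split}\label{move}
\end{align}
The first line follows from strong convexity. For the second, $F(\cdot,t)-F(\cdot,t')$ is $\delta$-Lipschitz, so $G(x,t)\le G(x,t')+\delta\|x-\theta^*(t)\|$, and $\|x-\theta^*(t)\|\le\sqrt{2G(x,t)/\gamma}$.

Third, Lorden's inequality \cite{Lorden} bounds the expected number of $T_r$ in an interval $I$ by $|I|/\Yb+\E[Y_1^2]/\Yb^2$, and hence by
\begin{align}
\nu(I)=|I|/\Yb+2. \label{renewal}
\end{align}
By the renewal property, the expected number of pairs $r<r'$ with $T_r\in I$ and $T_{r'}\in I'$ is at most $\nu(I)\nu(I')$.

Our algorithms use the following step. Let $\beta=1/(16\sqrt\kappa)$ and $0<p\le1/4$. Given points $y,z,w$ and an estimate $g$ of the gradient at the point $x$ below, set
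\begin{align}
x&=\beta z+(1-\beta-p)y+pw,\nonumber\\
z_+&=\arg\min_u\Big\{\ip gu+\frac\gamma2\|u-x\|^2+\frac{\gamma}{2\beta}\|u-z\|^2\Big\},\nonumber\\
y_+&=x+\beta(z_+-z). \label{step}
\end{align}

\begin{lemma}\label{lem1}
Fix a time and the points $y,z,w$, and let $V(z)=\frac\gamma2\|z-\theta^*\|^2$. If $g=\nabla F(x)+\xi+e$, where $\E[\xi]=0$ and $e$ is arbitrary, then
\begin{align}
&\E\big[G(y_+)+(1+\tfrac\beta2)V(z_+)+64L\|y_+-x\|^2\big]\nonumber\\
&\quad\le(1-\beta-p)G(y)+pG(w)-pD(w,x)+V(z)\nonumber\\
&\qquad+\frac{\E\|\xi\|^2}{128L}+\frac{\beta\,\E\|e\|^2}{\gamma}. \label{onestep}
\end{align}
\end{lemma}
\begin{Proof}
Let $l(u)=G(x)+\ip{\nabla F(x)}{u-x}$ and $v=y_+-x$. Since $y_+=\beta z_++(1-\beta-p)y+pw$, smoothness gives
\begin{align*}
G(y_+)\le\beta l(z_+)+(1-\beta-p)l(y)+p\,l(w)+\tfrac L2\|v\|^2.
\end{align*}
Here $l(y)\le G(y)$ and $l(w)=G(w)-D(w,x)$. The objective in (\ref{step}) is $\gamma(1+1/\beta)$-strongly convex. We compare its values at $z_+$ and $\theta^*$, and use $l(\theta^*)+\frac\gamma2\|\theta^*-x\|^2\le0$ and $\gamma/\beta^2=256L$. This gives
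\begin{align*}
\beta l(z_+)\le{}& V(z)-(1+\beta)V(z_+)-128L\|v\|^2\\
&-\beta\ip{\xi+e}{z_+-\theta^*}.
\end{align*}
The term with $e$ is at most $\beta\|e\|^2/\gamma+\frac\beta2V(z_+)$. The term with $\xi$ equals $-\beta\ip{\xi}{z-\theta^*}-\ip\xi v$. Its first part has mean zero, and its second part is at most $\|\xi\|^2/(128L)+32L\|v\|^2$. Adding these bounds gives (\ref{onestep}).
\end{Proof}

Lemma~\ref{lem2} is the achievability result. We state it for general iteration times because we will later condition on the number of iterations completed.

\begin{lemma}\label{lem2}
Let $\tau\ge2\log_2n+1$. There is an algorithm that computes a model $\theta_r$ from the iterations before $r$ and has the following property. If the iteration times are independent of the participants and $\E[Y_i^2]\le\rho^2$ for all $i\le r$, then
\begin{align}
\rms{\sqrt{G(\theta_r,T_r)}}\le\varepsilon_r(1+\rho)+C\sigma\rho W/\sqrt\gamma. \label{ach}
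\end{align}
Here $\varepsilon_r\to0$ depends on the losses and parameters, but not on the law of the iteration times.
\end{lemma}
\begin{Proof}
Each iteration supplies $k$ i.i.d.~uniform client indices, which we call \emph{samples}. To obtain them, draw $k$ i.i.d.~uniform indices and relabel their distinct values by a uniformly random injection into $A_r$. All participants evaluate the same broadcast points. Conditional expectations below always include the iteration times in the conditioning. All points and tables start at zero.

\emph{Case 1: $\kappa\ge n$.} Let $b=\lceil\sqrt n\rceil$ and $p=1/(2b)$. Since $n\le b^2\le2n$, we have $\beta\le p/4$. The PS keeps a table $h=(h_j)$. Each step draws $b$ samples $J$ over $\lceil b/k\rceil$ iterations and applies (\ref{step}) with
\begin{align*}
g=\bar h+\frac1b\sum_J\big(\nabla f_J(x)-h_J\big).
\end{align*}
It then overwrites each sampled $h_J$ by $\nabla f_J(x)$. Finally, using an independent coin, it replaces $w$ by $y_+$ with probability $p/4$. The output is the current $w$.

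We first take all functions and new table entries at the time of the first iteration of the step, while allowing an error $e$ in $g$. Put $H=\|h-\nabla f(w)\|_n^2$ and $Q=\|\nabla f(x)-\nabla f(w)\|_n^2$. Then $\E\|\xi\|^2\le4p(H+Q)$. Each client is sampled with a probability in $[p,4p]$. Therefore
\begin{align*}
\E[H_+]&\le(1+\tfrac p4)\big((1-p)H+4pQ\big)\\
&\quad+\tfrac p2\E\|\nabla f(y_+)-\nabla f(w)\|_n^2\\
&\le(1-\tfrac{3p}4)H+6pQ+pL^2\E\|y_+-x\|^2.
\end{align*}
Let $\omega=4+2\beta/p\le 9/2$ and
\begin{align*}
\Phi=(1-p-\tfrac\beta2)G(y)+(1+\tfrac\beta2)V(z)+\omega G(w)+\tfrac{H}{16L}.
\end{align*}
Since $\omega p/4=p+\beta/2$, the total weight of $G(y_+)$ in $\E[\Phi_+]$ is one. We apply (\ref{onestep}). The terms in $Q$ sum to $13pQ/(32L)$, which is at most $pD(w,x)$ by (\ref{coco}). We obtain
\begin{align*}
\E[\Phi_+]&\le(1-\beta-p)G(y)+V(z)+(\omega-\tfrac\beta2)G(w)\\
&\quad+(1-\tfrac p4)\tfrac{H}{16L}+\beta\E\|e\|^2/\gamma\\
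&\le(1-\beta/9)\Phi+\beta\E\|e\|^2/\gamma.
\end{align*}

Now let $\delta$ be $\sigma$ times the duration of the step. Then $\|e\|\le\delta$, and each actual table entry is within $\delta$ of the one used above. The quantity $\sqrt\Phi$ is a weighted Euclidean norm of four square roots. By (\ref{drift}) and (\ref{move}), correcting the table and advancing time to the next step increases it by at most $C\delta/\sqrt\gamma$. Hence
\begin{align*}
\rms{\sqrt{\Phi_+}}\le(1-\tfrac\beta{18})\rms{\sqrt\Phi}+C\sigma\rho\lceil b/k\rceil/\sqrt\gamma.
\end{align*}
Since $\lceil b/k\rceil/\beta\lesssim W$ and $G(w)\le\Phi$, this and (\ref{move}) give (\ref{ach}).

\emph{Case 2: $\kappa<n$.} Let $B=\lceil C_0W\rceil$ and $M=kB$. We choose the absolute constant $C_0\ge2$ at the end, and the constants until then do not depend on it. Let $d\ge0$ be the least integer with $2^dM\ge n$. Since $M\ge C_0\sqrt{n(\kappa+\log n)}$,
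\begin{align}
\frac\kappa M\le\frac1{C_0},\quad\frac{2^d\kappa}{M}\le3,\quad d\le\log_2n,\quad\frac{nd}{M^2}\le1. \label{params}
\end{align}
Epoch $s$ consists of $2B$ iterations, starts at $t_s=T_{2Bs}$, and outputs a model $w_s$ computed earlier. Its first half supplies $M$ samples, after which the PS forms an estimate $\hat g_s$ of $\nabla F(w_s,t_s)$. Its second half computes $w_{s+1}$. During start-up, that is, for $s\le3\cdot2^d$, we keep $w_s=0$. Put $\delta=2B\sigma\rho$ and
\begin{align*}
\phi_s=\rms{\sqrt{G(w_s,t_s)}},\quad e_s=\rms{\hat g_s-\nabla F(w_s,t_s)}.
\end{align*}

\emph{Descent.} Start from $y=z=w=w_s$ and keep $w$ fixed. Run $\lceil18/\beta\rceil$ steps (\ref{step}) with $p=\beta/64$, $b=\lceil1/\beta\rceil$ fresh samples per step, and
\begin{align*}
g=\hat g_s+\frac1b\sum_J\big(\nabla f_J(x)-\nabla f_J(w)\big).
\end{align*}
The last $y$ is $w_{s+1}$. This takes at most $C(\sqrt\kappa+\kappa/k)\le CW$ iterations, which is at most $B$ for large $C_0$.

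We apply Lemma~\ref{lem1} at time $t_s$. Here $\rms e\le e_s+2\delta$. By (\ref{coco}), the conditional variance of $\xi$ is at most $2LD(w,x)/b$, so $pD(w,x)$ absorbs its term. Thus $P=G(y)+(1+\frac\beta2)V(z)$ satisfies
\begin{align*}
\E[P_+]\le(1-\tfrac\beta3)\E[P]+p\phi_s^2+\beta(e_s+2\delta)^2/\gamma.
\end{align*}
Initially $P\le3G(w)$, and $3\exp(-6)+3/64<1/16$. Using (\ref{move}) to advance to $t_{s+1}$, we find
\begin{align}
\phi_{s+1}\le\phi_s/4+(2e_s+C\delta)/\sqrt\gamma. \label{descent}
\end{align}

\emph{The estimator.} For $0\le i\le d$, a level-$i$ block is a set of epochs $[2^il,2^i(l+1))$. Its first halves contain $M_i=2^iM$ samples. Its \emph{anchor} is the model of its first epoch. For $i<d$, its \emph{predecessor} is the last level-$(i+1)$ block completed before it starts, if there is one. In the first half of an epoch, the participants evaluate their gradients at the anchors of all current blocks and of their predecessors. These are at most $2d+1\le\tau$ points.

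For a sample $a$ with client $J_a$ and time $t(a)$, write $g_a(x)=\nabla f_{J_a}(x,t(a))$. At the end of each level-$d$ block, the table entry $h_j$ of every client sampled in it is overwritten by its latest sampled gradient at the anchor of that block.

Fix $s\ge3\cdot2^d$. Let $I_0=\{s\}$, let $I_i$ be the predecessor of $I_{i-1}$, and let $w^i$ be the anchor of $I_i$. The block $I_i$ starts at most $3\cdot2^i$ epochs before $s$. With $h$ the table at the start of $I_d$, define
\begin{align*}
S&=\bar h+\frac1{M_d}\sum_{a\in I_d}\big(g_a(w^d)-h_{J_a}\big),\\
U_i&=\frac{n}{M_{i-1}M_i}\sum_{\substack{a\in I_{i-1},\,a'\in I_i\\ J_a=J_{a'}}}\big(g_a(w^i)-g_{a'}(w^i)\big),\\
V_i&=\frac1{M_{i-1}}\sum_{a\in I_{i-1}}\big(g_a(w^{i-1})-g_a(w^i)\big),
\end{align*}
and set $\hat g_s=S+\sum_{i=1}^d(U_i+V_i)$. The term $U_i$ corrects for elapsed time using repeated clients, and $V_i$ corrects for the change of model.

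Let $\Gamma_i(x)=M_i^{-1}\sum_{a\in I_i}\nabla F(x,t(a))$. Given the history before $I_d$, $I_i$ and $I_{i-1}$, respectively, the means of $S$, $U_i$ and $V_i$ are
\begin{gather*}
\Gamma_d(w^d),\qquad\Gamma_{i-1}(w^i)-\Gamma_i(w^i),\\
\Gamma_{i-1}(w^{i-1})-\Gamma_{i-1}(w^i).
\end{gather*}
This holds because each anchor is fixed before the samples that evaluate it are drawn. The means telescope to $\Gamma_0(w_s)$, which is within $\delta$ of $\nabla F(w_s,t_s)$ in $L_2$. It remains to bound the deviations from these means.

\emph{Deviations of $U_i$.} The term $U_i$ is the average over all pairs $(a,a')$ of $n\mathbf 1\{J_a=J_{a'}\}(g_a(w^i)-g_{a'}(w^i))$. Let $\delta_i$ be $\sigma$ times the time from the start of $I_i$ to $t_{s+1}$, so that $\rms{\delta_i}\lesssim2^i\delta$. Conditionally, each summand has second moment at most $n\delta_i^2$. Two summands that share one sample have covariance at most $2\delta_i^2$, and disjoint ones are independent. Since $M_{i-1}<n$, the mean squared deviation of $U_i$ is at most
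\begin{align*}
\E[\delta_i^2]\Big(\frac n{M_{i-1}M_i}+\frac2{M_{i-1}}+\frac2{M_i}\Big)\lesssim\frac{n\delta^2}{M^2}.
\end{align*}
For $i'\ge i+2$, the deviation of $U_{i'}$ is determined before $I_i$ starts, so it is orthogonal to that of $U_i$. Summing even and odd levels separately, the total has $L_2$ norm at most $C\delta\sqrt{nd}/M\le C\delta$.

\emph{Deviations of $V_i$.} By (\ref{coco}), $\|\nabla f(w,t)-\nabla f(\theta^*(t),t)\|_n^2\le2LG(w,t)$. Suppose that epochs $u,u'$ and iterations with times $t,t'$ lie within a span of $N$ epochs. Then (\ref{drift}) and (\ref{move}) give
\begin{align}
&\big(\E\|\nabla f(w_u,t)-\nabla f(w_{u'},t')\|_n^2\big)^{1/2}\nonumber\\
&\qquad\lesssim\sqrt L(\phi_u+\phi_{u'})+\sqrt\kappa\,N\delta. \label{spatial}
\end{align}
Let $\hat\phi_s=\max\{\phi_u: s-3\cdot2^d\le u\le s\}$. The deviation of $V_i$ has $L_2$ norm at most $C(\sqrt L\hat\phi_s+\sqrt\kappa\,2^i\delta)/\sqrt{2^iM}$. By (\ref{params}), these bounds sum to at most $C\sqrt{L/M}\,\hat\phi_s+C\delta$.

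\emph{Deviation of $S$.} For the level-$d$ block that starts at epoch $u$ with table $h$, put
\begin{align*}
\chi_u^2=\E\|h-\nabla f(w_u,t_u)\|_n^2/(\gamma M_d).
\end{align*}
If $I_d$ is this block, the deviation of $S$ has $L_2$ norm at most $\sqrt\gamma\chi_u+2^d\delta/\sqrt{M_d}\le\sqrt\gamma\chi_u+C\delta$. Substituting the three bounds into (\ref{descent}) gives
\begin{align}
\phi_{s+1}\le\frac{\phi_s}4+2\chi_u+\frac{C\hat\phi_s}{\sqrt{C_0}}+\frac{C\delta}{\sqrt\gamma}. \label{rec1}
\end{align}
A client is missed by the $M_d\ge n$ samples of the block with probability at most $\exp(-1)<4/9$. Otherwise, its new entry is within $\sigma(t_{u+2^d}-t_u)$ of $\nabla f_j(w_u,t_u)$. By (\ref{spatial}) and (\ref{params}),
\begin{align}
\chi_{u+2^d}\le\frac23\chi_u+\frac{C(\phi_u+\phi_{u+2^d})}{\sqrt{C_0}}+\frac{C\delta}{\sqrt\gamma}. \label{rec2}
\end{align}

Order the numbers $\phi_s$ and $8\chi_u$ by epoch, with $\phi$ first in a tie, and fix a large $C_0$. By (\ref{rec1}) and (\ref{rec2}), each number after start-up is at most $C\delta/\sqrt\gamma$ plus $3/4$ of the largest earlier number within $4\cdot2^d$ epochs. Hence the excess over $4C\delta/\sqrt\gamma$ decays geometrically. The start-up values are at most $1+\rho$ times a constant that depends only on the losses and parameters. Since $\delta\lesssim\sigma\rho W$, this and (\ref{move}) give (\ref{ach}).
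\end{Proof}

Next, we turn to the converse. We help the algorithm by revealing the \emph{schedule} $(T_r,A_r)_{r\ge0}$ in advance and by delivering the answers at time $T_r$. Some of our bounds hold for every \emph{oblivious} selection rule. Such a rule keeps the iteration times and chooses sets $A_r$ of size $k$ in any way that does not depend on the answers. It may randomize and use the ages.

An \emph{attack} starts from the losses $f_j=\frac\gamma2\|x\|^2$, adds convex perturbations with bounded gradients, and causes a large error at some time $t_1$. Such perturbations can be scaled up from zero, and back down, slowly enough to respect (\ref{drift}). It suffices to find one attack against any algorithm after any fixed past. Indeed, we can then concatenate infinitely many attacks, since later ones do not affect earlier errors. An attack may be random, because some realization does at least as well as the average.

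A \emph{linear} attack subtracts $v_j(t)\ip xu$ from $f_j$ for a fixed unit vector $u$, with $|v_j'|\le\sigma$. Its minimizer is $\bar v(t)u/\gamma$. For example, by (\ref{renewal}), one of any $16$ consecutive intervals of length $\Yb/4$ contains no $T_r$ with probability at least $5/8$. Giving all $v_j$ the same random slope $\pm\sigma$ on this interval shows that, under any selection rule,
\begin{align}
\mathcal E\gtrsim\sigma\Yb/\gamma. \label{lb0}
\end{align}

\begin{lemma}\label{lem3}
In a linear attack under an oblivious rule, let each $v_j(t)$ be linear in a finite vector $\zeta$ whose coordinates are i.i.d.~with density $\cos^2(\pi z/2)$ on $[-1,1]$. Let $\eta\ne0$ be a function of the schedule. Suppose that adding $\eta$ to $\zeta$ increases $\bar v(t_1)$ by $R\ge0$ and changes no $v_j(T_r)$ with $j\in A_r$ and $T_r\le t_1$. Then
\begin{align}
\E\|\theta(t_1)-\theta^*(t_1)\|^2\ge\frac{(\E[R])^2}{\pi^2\gamma^2\,\E\|\eta\|^2}.
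\end{align}
\end{lemma}
\begin{Proof}
Fix the schedule and the seed. Then $\theta(t_1)$ is constant along lines parallel to $\eta$. Let $q$ be the density of $\zeta$ and $S=-\partial_\eta\log q$, so that $\E[S^2]=\pi^2\|\eta\|^2$. Integration by parts on each line gives $\E[\ip{\theta^*(t_1)-\theta(t_1)}{u}S]=R/\gamma$. By the Cauchy--Schwarz inequality, the conditional mean squared error is at least $R^2/(\pi^2\gamma^2\|\eta\|^2)$. Averaging and applying that inequality again completes the proof.
\end{Proof}

Lemma~\ref{lem4} shows that the logarithm in $W$ is necessary, already for quadratic losses in one dimension. The attack hides an equal displacement on each of many time scales.

\begin{lemma}\label{lem4}
With i.i.d.~uniform sets $A_r$, we have $\mathcal E\gtrsim(\sigma\Yb/\gamma)\sqrt{n\log n}/k$.
\end{lemma}
\begin{Proof}
By (\ref{lb0}), we may assume that $k\le n^{3/4}$ and $d=\lfloor\frac14\log_2n\rfloor\ge8$. Put $\ell=n\Yb/k$. Take consecutive intervals $I_1,\ldots,I_d$ ending at $t_1$, with $|I_i|=2^{-i}\ell\ge\Yb$. On $I_i$, let
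\begin{align*}
v_j'=\tfrac\sigma2(\alpha_i\zeta_i+\zeta_{ji}),\qquad\alpha_i=2^i/\sqrt n\le1.
\end{align*}
Note that $\alpha_i|I_i|=\ell/\sqrt n$ for every $i$.

Let $p_j\ge q_j$ be the indices of the intervals containing the last and second last participations of client $j$ in $\bigcup_iI_i$. An index is $0$ if that participation does not exist. Since $(k/n)\nu(I_i)\le3\cdot2^{-i}$, the renewal bounds give
\begin{align}
\Pr[p_j=p,\,q_j=q]\le9\cdot2^{-p-q},\qquad\E[p_j]\le6. \label{pq}
\end{align}

Set $\eta_i=1$ for all $i$. Set $\eta_{ji}=-\alpha_i$ for $i\le q_j+1$, and $\eta_{ji}=0$ otherwise. So far, $v_j$ is unchanged on all intervals with index at most $q_j+1$. If $p_j\ge q_j+2$, decrease $\eta_{j,q_j+1}$ further until $v_j$ is also unchanged at the last participation. The required amount is at most $(p_j-q_j-1)\alpha_{q_j+1}$. Earlier participations are not affected, because they precede $I_{q_j+1}$.

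We have $\sum_i\eta_{ji}^2\lesssim(p_j-q_j+1)^24^{q_j}/n$. Hence (\ref{pq}) gives
\begin{align*}
\E\|\eta\|^2\lesssim d+\sum_{0\le q\le p\le d}(p-q+1)^22^{q-p}\lesssim d.
\end{align*}
The change of $v_j(t_1)$ is nonnegative and at least $\frac{\sigma\ell}{2\sqrt n}(d-p_j-1)$. Thus $\E[R]\ge\frac{\sigma\ell}{2\sqrt n}(d-7)$. By Lemma~\ref{lem3}, the mean squared error is at least a constant times $\sigma^2\ell^2d/(\gamma^2n)$.
\end{Proof}

Lemma~\ref{lem5} gives the dependence on $\kappa$. It is the only place where we need the dimension to be unbounded.

\begin{lemma}\label{lem5}
For $\kappa\ge2$, every finite $\tau$ and every oblivious rule, $\mathcal E\gtrsim(\sigma\Yb/\gamma)\sqrt\kappa\,(1+\sqrt n/k)$.
\end{lemma}
\begin{Proof}
The coordinates of a vector in $\ell^2$ tend to zero. Hence, for an almost surely finite random set $\mathcal Q\subset\ell^2$ and any $s,\varepsilon>0$, all but finitely many basis vectors $u$ satisfy
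\begin{align}
\Pr\big[|\ip xu|>s/2\text{ for some }x\in\mathcal Q\big]\le\varepsilon. \label{hide}
\end{align}
Let $\psi(v)=0$ for $v\le1$, and $\psi'(v)=\min\{1,v-1\}$ for $v\ge1$. We use distinct basis vectors $u_0,u_1,\ldots$ and write $x_i=\ip x{u_i}$.

Both attacks below install nonlinear terms slowly at some clients, called \emph{owners}, before a time $t_0$. During $[t_0,t_1]$, they subtract $\sigma(t-t_0)x_0$ from every loss. Put $v=\sigma(t_1-t_0)$. The times can be fixed before the owners and directions. We choose as owners the clients with the fewest expected participations in $[t_0,t_1]$. If there are $P$ owners, their expected total number of participations is then at most $(Pk/n)\,\nu([t_0,t_1])$.

\emph{A chain.} Let $g\le n/2$ be a positive integer, and let $N\ge16$ be even with $2N(N+1)\le(\kappa-1)g/n$. Put $\omega=\min\{1,2gk/n\}$ and $t_1-t_0=N\Yb/(8\omega)$. Define $s$ by $v=3\gamma s(N+1)\sqrt N$. For $1\le i\le N$, link $i$ is the function
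\begin{align*}
\gamma s^2(N+1-i)(N+2-i)\,\psi\Big(\frac{a_ix_{i-1}-x_i}s\Big),
\end{align*}
where $a_1=N^{-1/2}$ and $a_i=1$ otherwise. One group of $g$ owners holds $n/g$ times the odd links, and a disjoint group holds $n/g$ times the even links. The links of an owner use disjoint coordinates, so its smoothness constant is at most $\gamma+2\gamma N(N+1)n/g\le L$. At time $t_1$, the minimizer has nonzero coordinates
\begin{align*}
\theta_0^*=2s(N+1)\sqrt N,\qquad\theta_i^*=2s(N+1-i),\ 1\le i\le N.
\end{align*}
Indeed, every $\psi$ has argument $2$ and derivative $1$ there, and substitution shows that $\nabla F$ vanishes.

Let $r_0$ be the first iteration at or after time $t_0$. Let $r_1$ be the first iteration $r\ge r_0$ that contains an owner of link $1$. For $i\ge2$, let $r_i$ be the first iteration $r>r_{i-1}$ that contains an owner of link $i$. These indices may be infinite. The expected number of iterations in $[t_0,t_1]$ that contain an owner is at most $N/8+2\le N/4$. Hence, with probability at least $1/2$, no $r_i$ with $i>N/2$ occurs by time $t_1$.

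Consider a \emph{censored} run up to time $t_1$, in which link $i$ is omitted from all answers before iteration $r_i$. Let $\mathcal Q_i$ consist of the following points of this run:
\begin{itemize}
\item all queries before iteration $r_i$;
\item if $i\ge1$, the queries in iteration $r_i$ by clients that do not own link $i$;
\item the model $\theta(t_1)$, if $r_i$ has not occurred by $t_1$.
\end{itemize}
The set $\mathcal Q_i$ does not depend on $u_i,\ldots,u_N$. We can therefore choose $u_0,\ldots,u_N$ in order so that (\ref{hide}) holds for each pair $(\mathcal Q_i,u_i)$ with $\varepsilon=1/(4N+4)$.

With probability at least $3/4$, none of the events in (\ref{hide}) occurs. A query by an owner of link $i$ before iteration $r_i$ belongs to both $\mathcal Q_{i-1}$ and $\mathcal Q_i$. It then satisfies $a_ix_{i-1}-x_i\le s$, so the omitted link has zero value and gradient. By induction over the queries, the true and censored runs coincide.

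Thus, with probability at least $1/4$, we have $|\theta_i(t_1)|\le s/2$ for all $i>N/2$. The squared error is then at least a constant times $s^2N^3\asymp v^2/\gamma^2$. We conclude that
\begin{align}
\mathcal E\gtrsim\frac{\sigma\Yb}{\gamma}\cdot\frac N\omega. \label{chain}
\end{align}
Let $C_1$ be a large absolute constant. For $\kappa\ge C_1$, take $g=\lfloor n/2\rfloor$ and $N\asymp\sqrt\kappa$. Together with (\ref{lb0}), this proves the term $\sqrt\kappa$ for all $\kappa$. For $\kappa\ge C_1n$, take $g=1$ and $N\asymp\sqrt{\kappa/n}$. Since $1/\omega\ge n/(2k)$, this proves the term $\sqrt{\kappa n}/k$. If $k>n/8$, that term is at most $8\sqrt\kappa$.

\emph{Hidden bits.} It remains to treat $2\le\kappa\le C_1n$ and $k\le n/8$. Put $\kappa'=\min\{\kappa-1,n\}\asymp\kappa$, $t_1-t_0=n\Yb/(4k)$ and $s=v/(4\gamma)$. Each of $P=\lfloor n/\kappa'\rfloor$ owners holds $b_j\kappa'\gamma s^2\psi(x_0/s)$, where the $b_j\in\{0,1\}$ are independent fair bits. At time $t_1$,
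\begin{align*}
\theta_0^*=4s-\frac{\kappa's}n\sum_jb_j\ge3s.
\end{align*}
Choose $u_0$ by (\ref{hide}) with $\varepsilon=1/4$, applied to the queries made before $t_0$ in the absence of this attack. Outside an event of probability at most $1/4$ that is independent of the bits, the answers before $t_0$ do not depend on the bits.

In expectation, at least $P/2$ owners are absent from $[t_0,t_1]$. At least $P/4$ of this expectation comes from outside the exceptional event, where each absent owner contributes conditional variance $(\kappa's/n)^2/4$ to $\theta_0^*$. The mean squared error is therefore at least
\begin{align*}
\frac P{16}\Big(\frac{\kappa's}n\Big)^2\asymp\Big(\frac{\sigma\Yb}\gamma\Big)^2\frac{\kappa n}{k^2},
\end{align*}
as required.
\end{Proof}

Theorem~\ref{thm1} combines these bounds and identifies the role of the age.

\begin{theorem}\label{thm1}
In the model of Section~II, let $n\ge2$, $1\le k\le m\le n$, $\kappa\ge1$ and $2\log_2n+1\le\tau<\infty$. Then
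\begin{align}
\mathcal E\asymp\frac{\sigma\Yb W}\gamma\asymp\frac\sigma\gamma\Big(\sqrt\kappa\,\Yb+\Delta\sqrt{\frac{\kappa+\log n}n}\Big). \label{main}
\end{align}
The minimax value of $\limsup_t\E[G(\theta(t),t)]$ is of order $(\sigma\Yb W)^2/\gamma$. The lower bounds hold for every finite $\tau$.
\end{theorem}
\begin{Proof}
Since $G(x,t)\ge\frac\gamma2\|x-\theta^*(t)\|^2$, it suffices to bound the distance from below and $G$ from above. The lower bound follows from (\ref{lb0}) and Lemmas~\ref{lem4} and~\ref{lem5}. For $\kappa<2$, the first two suffice.

For the upper bound, let $R=\max\{r:T_r\le t\}$ and $\theta(t)=\theta_R$. Given $R=r$, the increments $Y_1,\ldots,Y_r$ are exchangeable and independent of the participants. Thus Lemma~\ref{lem2} applies conditionally with $\rho^2=\E[\Lambda_R\mid R=r]$, where $\Lambda_r=\frac1r\sum_{i\le r}Y_i^2$ and $\Lambda_0=0$. Averaging over $r$ gives
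\begin{align*}
\E[G(\theta_R,T_R)]\lesssim\E[\varepsilon_R^2(1+\Lambda_R)]+\sigma^2W^2\E[\Lambda_R]/\gamma.
\end{align*}
Since $\E[Y_1^4]<\infty$, Doob's inequality shows that $\sup_r\Lambda_r$ is integrable. By dominated convergence, the first term vanishes as $t\to\infty$, and $\E[\Lambda_R]\to\E[Y_1^2]\le2\Yb^2$.

Finally, splitting the past into intervals of length $\Yb$ and using (\ref{renewal}) and the fourth moment bound gives
\begin{align*}
\E[(t-T_R)^2]\le3\Yb^2\sum_{i\ge0}(i+1)^2\Pr[Y_1>i\Yb]\lesssim\Yb^2.
\end{align*}
Hence (\ref{move}) carries the bound from $T_R$ to $t$. The second form of (\ref{main}) follows from (\ref{age}).
\end{Proof}

The lag is of smaller order than the age exactly when $\kappa\ll\min\{n,(n/k)^2\}$. Further local gradient evaluations cannot improve its order. Moreover, by Lemma~\ref{lem5}, no oblivious rule with the same iteration times improves its order when $\kappa\ge\max\{2,\log n\}$. We now optimize $(m,k)$ for a large number of clients.

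\begin{corollary}\label{cor1}
Under the assumptions of Theorem~\ref{thm1}, fix $\lambda,\mu<\infty$ and let $k^*=\sqrt{n(1+(\log n)/\kappa)}$. For large $n$, with constants depending only on $\lambda$ and $\mu$,
\begin{align}
\min_{m,k}\mathcal E\asymp\frac{\sigma\sqrt\kappa}\gamma\Big(c+\sqrt{k^*/n}\Big). \label{best}
\end{align}
This order is attained by $k=\lceil k^*\rceil$ and $m=\lceil\sqrt{kn}\rceil$. In addition, every pair $(m,k)$ satisfies
\begin{align}
\mathcal E\,\Delta\gtrsim\frac{\sigma\sqrt\kappa}{\gamma\lambda\mu}. \label{product}
\end{align}
\end{corollary}
\begin{Proof}
We have $W=\sqrt\kappa(1+k^*/k)$. By (\ref{Ybar}),
\begin{align*}
\Yb\ge c+\frac m{\lambda n}+\frac k{\mu m}\ge c+2\sqrt{\frac k{\lambda\mu n}}.
\end{align*}
Since $\sqrt k(1+k^*/k)\ge2\sqrt{k^*}$, the lower bound in (\ref{best}) follows. For large $n$, the stated pair has $m\le n/2$ and $k\le m/2$. Then $\Yb\le c+2m/(\lambda n)+2k/(\mu m)$, which gives the upper bound. Finally, (\ref{age}) and (\ref{main}) give $\mathcal E\Delta\gtrsim(\sigma\sqrt\kappa/\gamma)\Yb^2n/k$, and $\Yb^2n/k\ge4/(\lambda\mu)$.
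\end{Proof}

Now fix all parameters except $n,m,k$ and $\tau$. The minimum age stays bounded as $n$ grows, as the choice $m\approx n/2$, $k\approx n/4$ shows. By (\ref{product}), the error of an age-optimal pair therefore stays bounded away from zero. For $c=0$, the best error is of order $(\log n/n)^{1/4}$, and every pair that attains this order has an age of order at least $(n/\log n)^{1/4}$. For fixed $c>0$, the two designs have errors of the same order. However, bounded age needs order $n$ participants per iteration, while $\lceil k^*\rceil$ suffice for tracking.

One can also lower the age by making participation more regular. Theorem~\ref{thm2} shows that this removes the repetitions on which accurate tracking depends.

\begin{theorem}\label{thm2}
Let all iterations last $\Yb$, let uploads be instantaneous, and put $\ell=n\Yb/k$. Suppose that an oblivious rule has long-run expected average age at most $(1+\epsilon)\ell/2$, where $n^{-2/3}\le\epsilon\le1$. Then, for every $\kappa\ge1$ and finite $\tau$, its minimax tracking error satisfies
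\begin{align}
\mathcal E\gtrsim\frac{\sigma\Yb}\gamma\cdot\frac{\sqrt n}{k\,\epsilon^{1/4}}. \label{regular}
\end{align}
\end{theorem}
\begin{Proof}
Put $\ell'=\sqrt\epsilon\,\ell/4$ and $\alpha=\epsilon^{-3/4}/\sqrt n\le1$. The right side of (\ref{regular}) equals $4\sigma\alpha\ell'/\gamma$. By (\ref{lb0}), we may assume that $\ell'\ge\Yb$.

The participations cut the clients' time axes $[0,T]$ into gaps $g$. There are $nT/\ell+O(n)$ gaps, they sum to $nT$, and $\sum g^2/2$ is at most the total area under the age curves. Therefore
\begin{align*}
\E\sum(g-\ell)^2\le\epsilon n\ell T+o(T).
\end{align*}
Call a participation \emph{early} if it ends a gap of length at most $\ell/2$. The expected number of early participations is at most $4\epsilon nT/\ell+o(T)$. Hence there are arbitrarily late intervals $I_2$ of length $\ell'$ with at most $5\epsilon n\ell'/\ell=\frac54\epsilon^{3/2}n$ early participations in expectation.

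Let $t_1$ be the end of such an interval, and let $I_1$ be the interval of length $\ell/4$ just before it. Use the linear attack with slopes $\frac\sigma2\zeta_{j1}$ on $I_1$ and $\frac\sigma2(\alpha\zeta_0+\zeta_{j2})$ on $I_2$.

Set $\eta_0=1$. For a client with an early participation in $I_2$, set $\eta_{j2}=-\alpha$. Any other participant of $I_2$ appears exactly once in $I_1\cup I_2$. We cancel the change of its observation by choosing $\eta_{j1}\in[-\alpha\sqrt\epsilon,0]$. All remaining coordinates of $\eta$ are zero. At most $2k\ell'/\Yb=n\sqrt\epsilon/2$ clients participate in $I_2$, so
\begin{align*}
\E\|\eta\|^2\le1+\big(\tfrac54+\tfrac12\big)\alpha^2\epsilon^{3/2}n<3.
\end{align*}
No $v_j(t_1)$ decreases, and at least $n/2$ of them increase by $\sigma\alpha\ell'/2$. Lemma~\ref{lem3} now gives (\ref{regular}).
\end{Proof}

When $k$ divides $n$, round robin attains the minimum age $\ell/2$. Taking $\epsilon=n^{-2/3}$ shows that its lag is at least of order $\Yb n^{2/3}/k$, even if the cyclic order is random. For fixed $\kappa$ and $k\le\sqrt n$, uniform selection has about twice this age. By Theorem~\ref{thm1}, its minimax error is nevertheless smaller by a factor of order at least $n^{1/6}/\sqrt{\log n}$.

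\section{Numerical Results}
Table~\ref{tab} evaluates (\ref{Ybar}), (\ref{age}) and $\Yb W$ for $n=10^6$, $\kappa=10$, $\lambda=\mu=1$ and $c=0$. The entries are values of these formulas and are not simulations. The last column omits the absolute constants of Theorem~\ref{thm1}, which we have not optimized, so it shows only the scaling.

\begin{table}[h]
\centering
\caption{Iteration time, age and lag expression.}\label{tab}
\begin{tabular}{rr|ccc}
\hline
$m$ & $k$ & $\Yb$ & $\Delta$ & $\Yb W$\\
\hline
850000 & 690000 & 3.57 & 4.00 & 11.3\\
300000 & 100000 & 0.762 & 7.43 & 2.45\\
100000 & 10000 & 0.211 & 21.0 & 0.769\\
40000 & 1600 & 0.0816 & 51.0 & 0.507\\
10000 & 100 & 0.0201 & 201 & 1.04\\
\hline
\end{tabular}
\end{table}

The first row is close to age-optimal, and the fourth is close to the pair in Corollary~\ref{cor1}. Between them, the age rises by a factor of about $13$ while $\Yb W$ falls by a factor of about $22$. Below $k^*\approx1543$, the age term of (\ref{main}) dominates and $\Yb W$ rises again.

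\section{Conclusion}
We determined, up to absolute constants, the dimension-free minimax tracking error of earliest $k$ out of $m$ FL for smooth, strongly convex losses with bounded gradient drift. The average age enters this error with the factor $\sqrt{(\kappa+\log n)/n}$. As a result, minimizing the age, through either $(m,k)$ or the selection rule, can increase the error by a factor polynomial in $n$.

Our algorithms use exact gradients and individual client responses. For $\kappa<n$, each participant returns $O(\log n)$ gradients, and we treated $c$ and $\mu$ as given. Charging computation and upload time per gradient would increase the upper bound by a factor of at most $O(\log n)$. We leave open the optimal error with one gradient per participant when $\kappa<n$, and whether (\ref{regular}) is tight.

\begin{thebibliography}{99}
\bibitem{McMahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
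\bibitem{BU} B.~Buyukates and S.~Ulukus. Timely communication in federated learning. arXiv:2012.15831, 2020.
\bibitem{Kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE INFOCOM}, 2012.
\bibitem{Yang} H.~H. Yang, A.~Arafa, T.~Q.~S. Quek, and H.~V. Poor. Age-based scheduling policy for federated learning in mobile edge networks. In \emph{IEEE ICASSP}, 2020.
\bibitem{Javani} A.~Javani and Z.~Wang. Balancing client participation in federated learning using AoI. arXiv:2505.05099, 2025.
\bibitem{CAFe} S.~Liyanaarachchi, K.~Thilakarathna, and S.~Ulukus. CAFe: Cost and age aware federated learning. arXiv:2405.15744, 2024.
\bibitem{Madden} L.~Madden, S.~Becker, and E.~Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.
\bibitem{Cutler} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR}, 24(147):1--56, 2023.
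\bibitem{Rizk} E.~Rizk, S.~Vlaski, and A.~H. Sayed. Dynamic federated learning. arXiv:2002.08782, 2020.
\bibitem{Dorn} Y.~Dorn, D.~Vishovan, K.~Novoselov, I.~Kuruzov, D.~Dvinskikh, and A.~Gasnikov. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.
\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{ACM STOC}, 2017.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{Loopless} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.
\bibitem{SAGA} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NeurIPS}, 2014.
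\bibitem{ADIANA} Z.~Li, D.~Kovalev, X.~Qian, and P.~Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. In \emph{ICML}, 2020.
\bibitem{Patterson} H.~D. Patterson. Sampling on successive occasions with partial replacement of units. \emph{J. Royal Statistical Society B}, 12(2):241--255, 1950.
\bibitem{Heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Lorden} G.~Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics}, 41(2):520--527, 1970.
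\end{thebibliography}

\end{document}
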